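# GENERIC EXISTENCE FOR FULLY CONVEX SEMIVECTORIAL BILEVEL PROBLEMS WITHOUT CLOSEDNESS OF THE EFFICIENCY MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel program whose vector lower-level problem is solved up to efficiency may have no solution, because its feasible set need not be closed. We study lower-level problems that are jointly convex, possibly non-smooth, and have bounded feasible sets. The leader minimizes a lower semicontinuous function, and its decisions range over a compact set interior to the lower-level domain. For linear lower-level objectives, we prove that the optimistic problem has a unique solution for almost every objective matrix and almost every linear perturbation of the leader's objective. Its local and global solutions are then exactly those of the weakly efficient model. The same holds for jointly convex objectives if the matrix is replaced by one parameter that mixes the criteria. We also determine when closedness itself is generic in this class. Almost every linear perturbation of the lower-level objectives gives a closed efficiency graph if the leader has at most two variables or the data are semialgebraic. With three leader variables, closedness can fail for an open set of objective matrices.

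**Keywords.** Charnes-Cooper scalarization; Efficient solution; Ewald-Larman-Rogers theorem; Existence of solutions; Semivectorial bilevel programming.

## 1. Introduction

The optimistic semivectorial bilevel program of Bonnel and Morgan [1] reads

$$\min_{x,y}\ F(x,y)\quad\text{s.t. } x\in X,\ y\in\Phi(x),\tag{SVBOP}$$

where $X\subseteq\mathbb R^n$ and $\Phi(x)\subseteq\mathbb R^m$ is a solution set of

$$\min_y\ (f_1(x,y),\dots,f_s(x,y))\quad\text{s.t. } y\in\Upsilon(x).\tag{P[x]}$$

We speak of the *efficient model* when $\Phi=\Phi_{\rm eff}$ collects the efficient solutions, and of the *weak model* when $\Phi=\Phi_{\rm weff}$ collects the weakly efficient ones. The efficient model describes a rational follower, but most of the theory concerns the weak model; see [2, 3].

El-Yahyaoui, El Idrissi, Kalmoun and Lafhim [4] treat the non-smooth efficient model by Charnes-Cooper scalarization. They prove that $\operatorname{gph}\Phi_{\rm eff}$ is closed for the fully linear problem $\min\{Ay: Bx+Cy\le e\}$, and they assume closedness otherwise. Closedness also holds for strictly convex objectives and continuous convex constraints, where the two models coincide. However, efficient sets of convex bodies need not be closed [5], and one second-order cone constraint can destroy existence (Example 2.1).

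This leaves three questions. We answer them for jointly convex lower levels with bounded feasible sets, lower semicontinuous $F$, and compact $X\subseteq\operatorname{int}\operatorname{dom}\Upsilon$.

- *Does the efficient model typically have a solution?* It does, in all dimensions. For objectives $Ay$ and leader's objective $F+\langle p,\cdot\rangle$, there is a unique solution for almost every $(A,p)$, and global minimization of the Charnes-Cooper penalty converges to it. For nonlinear objectives, a scalar mixing parameter takes the place of $A$ (Theorem 3.1 and Corollary 3.1).
- *Do the two models typically differ for the leader?* They do not. For the same parameters, they have the same local and global solutions. Optimality conditions for the weak model therefore apply, under their own hypotheses, to the efficient model.
- *Is the closedness assumption typically satisfied?* For almost every linear perturbation of $f$, it is satisfied over $X$ if $n\le2$ or the data are semialgebraic (Theorem 5.1). For every $n\ge3$, it can fail on an open set of objective matrices (Theorem 5.2). Hence the first two answers cannot be obtained by proving closedness.

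Generic well-posedness in vector optimization has been studied in spaces of functions; see [6]. Our perturbations are finite-dimensional, and they keep linear objectives linear. The mixing of criteria is the familiar dilation of the ordering cone [7].

The closest earlier results belong to convex geometry. Ewald, Larman and Rogers [8] proved that the directions of segments on a convex surface form a null set; see [9] for a refinement. Larman and Rogers [10] treated directions parallel to a hyperplane. Pavlica and Zajíček [11, 12] studied directions parallel to a subspace, related the problem to d.c. functions, and proved a Morse-Sard theorem for such functions in the plane. We need subspaces of codimension two in arbitrary dimension. We know of no published proof in this generality and give one here.

Section 2 fixes the setting. Section 3 proves the existence theorem and does not depend on the later sections. Section 4 contains the result on segments, which Section 5 applies to the efficiency map. Section 6 concludes.

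## 2. Preliminaries

We write $z=(x,y)$, $r_+=\max\{r,0\}$, $\mathbf 1=(1,\dots,1)$, and $\Delta$ for the unit simplex of $\mathbb R^s$. The symbol $|E|$ denotes Lebesgue outer measure in the affine space under consideration. The following assumption holds throughout.

**(H)** The set $\operatorname{gph}\Upsilon$ is closed and convex, and each $\Upsilon(x)$ is bounded. Each $f_k:\mathbb R^{n+m}\to\mathbb R$ is convex. The set $X$ is a nonempty compact subset of $D:=\operatorname{int}\operatorname{dom}\Upsilon$, and $F:\mathbb R^{n+m}\to\mathbb R$ is lower semicontinuous.

If $\Upsilon$ is given by finitely many jointly convex inequalities, Slater's condition at every $x\in X$ implies $X\subseteq D$.

Under (H), $\Upsilon$ maps bounded sets to bounded sets, since its graph has no recession direction $(0,y)$ with $y\neq0$. It is inner semicontinuous on $D$ [13, Theorem 5.9]. The set
$$\Omega:=\{(x,y):x\in X,\ y\in\Upsilon(x)\}$$
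is compact. A point $y$ is weakly efficient if and only if it minimizes $\langle\lambda,f(x,\cdot)\rangle$ over $\Upsilon(x)$ for some $\lambda\in\Delta$.

Put $\sigma=\sum_kf_k$. As in [4], the Charnes-Cooper problem at $(x,y)\in\operatorname{gph}\Upsilon$ is
$$\min_w\ \sigma(x,w)\quad\text{s.t. } w\in\Xi(x,y):=\{w\in\Upsilon(x):f(x,w)\le f(x,y)\}.$$
Let $S(x,y)$ be its solution set, $\upsilon(x,y)$ its value, and $\psi=\sigma-\upsilon\ge0$ the gap. Then $S(x,y)\subseteq\Phi_{\rm eff}(x)$, and $\psi(x,y)=0$ exactly when $y\in\Phi_{\rm eff}(x)$. By compactness, $\psi$ is upper semicontinuous, jointly with any parameter on which $f$ depends continuously.

**Lemma 2.1.** *Let $(x_i,y_i)\in\Omega$ converge to $(x,y)$, and let the objectives $f^i$ converge to $f$ uniformly on $\Omega$. Suppose that each $y_i$ is weakly efficient for $f^i(x_i,\cdot)$, or that the corresponding gaps tend to zero. Then $y\in\Phi_{\rm weff}(x)$.*

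*Proof.* If $f(x,w)<f(x,y)$ for some $w\in\Upsilon(x)$, choose $w_i\in\Upsilon(x_i)$ with $w_i\to w$. For large $i$, the point $w_i$ improves every criterion by a fixed positive amount. This contradicts either hypothesis. □

We also use a standard fact.

**(U)** If $g$ is real-valued and lower semicontinuous on a nonempty compact set, then $g+\langle p,\cdot\rangle$ has a unique minimizer there for almost every $p$.

Indeed, the minimum value is a finite concave function of $p$, and every minimizer is a supergradient of it.

**Example 2.1.** Let $f=(y_1,y_2)$, $X=[-1,1]$, and
$$\operatorname{gph}\Upsilon=\{(x,y):|x|\le2,\ 0\le y_1\le1,\ x^2/(1+y_1)\le y_2\le5\}.$$
For $x\neq0$, the whole curve $y_2=x^2/(1+y_1)$ is efficient, whereas $\Phi_{\rm eff}(0)=\{0\}$. Thus $F=|x|-y_1$ does not attain its infimum, and neither does any sufficiently small linear perturbation of $F$. Perturbing only the leader's objective cannot restore existence.

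## 3. Generic existence and equivalence of the two models

For $t\in[0,1)$ and $p\in\mathbb R^{n+m}$, set
$$f^t=(1-t)f+\frac ts\,\sigma\mathbf 1,\qquad F_p=F+\langle p,\cdot\rangle.$$
The components of $f^t$ are convex and still sum to $\sigma$. Let $\psi_t$ be the gap for $f^t$, and let $W_t\subseteq\Omega$ be the feasible set of the weak model for $f^t$.

A point $(x,y)\in\Omega$ lies in $W_t$ exactly when $y$ minimizes $\langle\mu,f(x,\cdot)\rangle$ over $\Upsilon(x)$ for some $\mu\in\Delta$ with all $\mu_k\ge t/s$. Hence $W_t$ is nonempty and shrinks as $t$ grows. By Lemma 2.1, the map $t\mapsto W_t$ has closed graph.

**Theorem 3.1.** *Assume (H). For almost every $(t,p)\in[0,1)\times\mathbb R^{n+m}$, the problem with objectives $F_p$ and $f^t$ has the following properties.*

*(a) The efficient and weak models have the same local solutions.*

*(b) Each model has exactly one global solution, and it is the same point $\bar z$.*

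*(c) If $\nu_i\to\infty$, $\varepsilon_i\to0$, and $z_i$ minimizes $F_p+\nu_i\psi_t$ over $\Omega$ up to $\varepsilon_i$, then $z_i\to\bar z$.*

The proof uses two lemmas. The first bounds the gap by a linearization error of the Charnes-Cooper objective $\sigma$.

**Lemma 3.1.** *For every $t\in[0,1)$ and $z\in W_t$, there is a vector $b$, bounded independently of $t$ and $z$, such that*
$$\sigma(z')-\sigma(z)-\langle b,z'-z\rangle\ \ge\ \frac{(t-t')_+}{s}\,\psi_{t'}(z')\qquad(z'\in\Omega,\ t'\in[0,1)).\tag{3.1}$$

*Proof.* Choose a weight $\mu$ for $z=(x,y)$ as above, and put
$$v(x')=\min_{w\in\Upsilon(x')}\langle\mu,f(x',w)\rangle .$$
This function is convex, and it is bounded near $X$ uniformly in $\mu$. Take $\xi\in\partial v(x)$ and $\gamma_k\in\partial f_k(z)$, and set
$$b=(\xi,0)+\sum_k(1-\mu_k)\gamma_k.$$
These vectors are uniformly bounded. Since $v(x)=\langle\mu,f(z)\rangle$, the subgradient inequalities show that the left side of (3.1) is at least
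$$\langle\mu,f(z')\rangle-v(x')\ge0.\tag{3.2}$$

If $t'<t$, then $\langle\mu,f\rangle=\langle\lambda,f^{t'}\rangle$, where
$$\lambda_k=\frac{\mu_k-t'/s}{1-t'}\ge\frac{t-t'}s.$$
Let $w$ solve the Charnes-Cooper problem for $f^{t'}$ at $z'$. The vector $f^{t'}(z')-f^{t'}(x',w)$ is nonnegative, and its components sum to $\psi_{t'}(z')$. Its scalar product with $\lambda$ is at most the quantity in (3.2). This proves (3.1). □

The second lemma compares volumes. Its proof by finite approximation is in the spirit of area estimates along the faces of a convex function; cf. [14].

**Lemma 3.2.** *Let $Z\subseteq\mathbb R^{n+m}$ be nonempty and compact, and let $b:Z\to\mathbb R^{n+m}$ be bounded and monotone. Let $P$ be a measurable set such that $F_p$ has a unique minimizer $z(p)$ on $Z$ for each $p\in P$. Suppose that a closed set $Q$ contains $p-b^*$ whenever $p\in P$ and $b^*=\lim b(z_i)$ for some sequence $z_i\to z(p)$ in $Z$. Then $|P|\le|Q|$.*

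*Proof.* Choose increasing finite sets $Z_i\subseteq Z$ such that the graph of $F$ over their union is dense in its graph over $Z$. After countably many hyperplanes are removed from $P$, each $F_p$ has a unique minimizer $z_i(p)$ on each $Z_i$. The minimum values converge to $\min_ZF_p$. Compactness and lower semicontinuity then give $z_i(p)\to z(p)$.

The map $T_i(p)=p-b(z_i(p))$ is a translation on each of finitely many measurable pieces. If $z=z_i(p)$ and $z'=z_i(p')$ are distinct, then
$$\langle p-p',z-z'\rangle<0\le\langle b(z)-b(z'),z-z'\rangle .$$
Hence $T_i$ is injective and preserves measure.

For each $p$, the sequence $T_i(p)$ is bounded and has all its cluster points in $Q$. It therefore eventually lies in any given open set $O\supseteq Q$. Fatou's lemma yields $|P|\le\liminf_i|T_i^{-1}(O)|\le|O|$. Take the infimum over $O$. □

*Proof of Theorem 3.1.* Fix a compact set $K\subseteq\Omega$. We first prove that, for almost every $(t,p)$,
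$$\text{every minimizer of }F_p\text{ on }W_t\cap K\text{ satisfies }\psi_t=0.\tag{3.3}$$
It suffices to exclude minimizers with $\psi_t\ge\kappa$ and $t\le t_1$, for fixed $\kappa>0$ and $t_1<1$.

*Step 1: the inefficient points.* The set
$$\{(z,t):0\le t\le t_1,\ z\in W_t\cap K,\ \psi_t(z)\ge\kappa\}$$
is compact, and we may assume that it is nonempty. By (3.1) with $z'=z$, each $z$ occurs with at most one $t$. The set is thus the graph of a continuous function $\tau$ on a compact set $Z$. Write $Z_t=\tau^{-1}(t)$.

Lemma 3.1 provides a bounded map $b$ on $Z$ with
$$\sigma(z')-\sigma(z)-\langle b(z),z'-z\rangle\ge\frac\kappa s\,(\tau(z)-\tau(z'))_+\qquad(z,z'\in Z).\tag{3.4}$$
In particular, $b$ is monotone. By continuity of $\sigma$ and $\tau$, (3.4) remains valid when $b(z)$ is replaced by any limit $b^*$ of $b(z_i)$ with $z_i\to z$.

*Step 2: a one-sided bound in $t$.* Let $V(t,p)=\min_{W_t\cap K}F_p$, with $\min\emptyset=+\infty$. We must show that
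$$B=\{(t,p):\ \min\nolimits_{Z_t}F_p=V(t,p)<\infty\}$$
is null. Both minima are lower semicontinuous in $(t,p)$, so $B$ is Borel.

For $\Lambda\in\mathbb N$, let $B_\Lambda$ consist of the points of $B$ with
$$V(t',p)\ge V(t,p)-\Lambda(t-t')_+\qquad\text{for all }t'\in[0,1).\tag{3.5}$$
The function $V(\cdot,p)$ is nondecreasing. It is therefore enough to test rational $t'$, and $B_\Lambda$ is Borel. This function is also bounded below, and it is differentiable almost everywhere on the interval where it is finite. By Fubini's theorem, $B\setminus\bigcup_\Lambda B_\Lambda$ is null.

*Step 3: removal of the parameter.* Fix $\Lambda$ and put $\delta=s\Lambda/\kappa$. Let $Q_t$ be the closed set of those $q$ for which
$$F+\delta\sigma+\langle q,\cdot\rangle$$
attains its minimum over $Z$ at a point of $Z_t$. This minimization problem does not involve $t$. By (U), the sets $Q_t$ become pairwise disjoint after one null set is removed. Hence $|Q_t|=0$ for all but countably many $t$.

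Now let $(t,p)\in B_\Lambda$, and let $z$ minimize $F_p$ on $Z_t$. For every $z'\in Z$, (3.5) gives
$$F_p(z')\ge V(\tau(z'),p)\ge F_p(z)-\Lambda(t-\tau(z'))_+ .$$
Add $\delta$ times (3.4), with any limit $b^*$ at $z$. The terms involving $\tau$ cancel, and we obtain $p-\delta b^*\in Q_t$.

By (U) and Lemma 3.2, applied to $Z_t$ and $\delta b$,
$$|\{p:(t,p)\in B_\Lambda\}|\le|Q_t|.$$
Thus $B_\Lambda$ is null, and (3.3) follows.

*Step 4: the conclusions.* For almost every $(t,p)$, statement (3.3) holds simultaneously for $K=\Omega$ and for all intersections of $\Omega$ with closed rational balls. For these $K$, the two models restricted to $K$ have the same minimizers, since the weak model attains its minimum whenever it is feasible. This proves (a). Together with (U) and Fubini's theorem, it also proves (b).

In (c), we have $F_p(z_i)+\nu_i\psi_t(z_i)\le F_p(\bar z)+\varepsilon_i$. Since $F_p$ is bounded below on $\Omega$, it follows that $\psi_t(z_i)\to0$. By Lemma 2.1, every cluster point belongs to $W_t$. Its value is at most $F_p(\bar z)$, so it equals $\bar z$. □

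**Corollary 3.1.** *Let $\Upsilon$, $X$ and $F$ satisfy (H). For almost every $(A,p)\in\mathbb R^{s\times m}\times\mathbb R^{n+m}$, assertions (a)–(c) hold for the leader's objective $F_p$ and the lower-level problem $\min\{Ay:y\in\Upsilon(x)\}$.*

*Proof.* Let $\mathcal B$ be the set of $(A,p)$ for which the weak model has several global solutions, or the analogue of (3.3) fails for one of the sets $K$ in Step 4. As in Step 2, $\mathcal B$ is Borel.

For $f=Ay$, we have $f^t=M_tAy$, where $M_t=(1-t)I+\frac ts\mathbf 1\mathbf 1^\top$ is invertible. By the preceding proof and Fubini's theorem, the set $\{(t,A,p):(M_tA,p)\in\mathcal B\}$ is null. Some $t$-section is therefore null. The set $\mathcal B$ is the image of that section under an invertible linear map. □

**Remark 3.1.** Two parts of (H) cannot be dropped.

(i) Convexity in $y$ alone is insufficient. Take $f=(xy,y)$, $\Upsilon\equiv[0,1]$, $X=[-1,1]$ and $F=-x-2y$. After any small mixing or linear perturbation of $f$, there is a threshold $x_0$ near $0$ such that $\Phi_{\rm eff}(x)=[0,1]$ for $x<x_0$ and $\Phi_{\rm eff}(x)=\{0\}$ for $x\ge x_0$. For small $p$, the infimum of $F_p$ is not attained.

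(ii) The inclusion $X\subseteq D$ is needed. Let $X$ be the unit circle in $\mathbb R^2$, and let $\operatorname{gph}\Upsilon$ be the convex hull of $\{(x,x_1r,r):x\in X,\ 0\le r\le1\}$. Then $f=(y_1,y_2)$ and $F=-x_1-2y_2$ reproduce the behavior in (i).

## 4. Directions of segments on the graph of a convex function

Write $\mathbb R^d=\mathbb R^n\times L$, regard $L$ as a subspace of $\mathbb R^d$, and let $\pi$ be the projection onto $\mathbb R^n$. Let $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with bounded domain. For $(e,c)\in L\times\mathbb R$, define
$$X_h(e,c)=\{\pi u:\ \exists\, r\ne0,\ \exists\,\eta\in\partial h(u)\cap\partial h(u+re)\text{ with }\langle\eta,e\rangle=c\}.$$
This set is unchanged when $(e,c)$ is multiplied by a nonzero scalar.

**Theorem 4.1.** *For almost every $(e,c)\in L\times\mathbb R$, the following hold.*

*(a) If $n\le2$ or $h$ is semialgebraic, then $X_h(e,c)=\emptyset$.*

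*(b) If $n\ge3$, then $X_h(e,c)$ has Hausdorff dimension at most $n-2$.*

We work with the Moreau envelope
$$\Theta(u)=\min_w\{h(w)+\tfrac12\|u-w\|^2\}.$$
It is convex and superlinear, its gradient is $1$-Lipschitz, and $\eta\in\partial h(u)$ implies $\nabla\Theta(u+\eta)=\eta$. For $\varepsilon\ge0$ and $U\subseteq\mathbb R^d$, put
$$M(u,\varepsilon)=\{v:\Theta(u+v)+\Theta(u-v)-2\Theta(u)\le\varepsilon\},$$
$$T_\varepsilon(U)=\{(e,c)\in L\times\mathbb R:\ \exists\, u\in U,\ |\Theta(u\pm e)-\Theta(u)\mp c|\le\varepsilon/2\text{ for both signs}\}.$$
Write $T=T_0$.

The sets $M(u,\varepsilon)$ are symmetric, convex and compact. They are uniformly bounded when $u$ and $\varepsilon$ are bounded, and $M(u,2\varepsilon)\subseteq2M(u,\varepsilon)$. They are a version of the Macbeath regions used in [8], and the next lemma adapts that covering method.

**Lemma 4.1.** *Let $\varepsilon>0$, $M=M(u,\varepsilon)$, and $\varphi(v)=\Theta(u+v)-\Theta(u)-\langle\nabla\Theta(u),v\rangle$.*

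*(a) The set $M$ contains the ball of radius $\sqrt\varepsilon$. On $M$, we have $0\le\varphi\le\varepsilon$ and $\|\nabla\varphi\|^2\le2\varepsilon$. If $v,v'\in M/2$ and $v-v'\in rM$, then*
$$\|\nabla\varphi(v)-\nabla\varphi(v')\|^2\le\langle\nabla\varphi(v)-\nabla\varphi(v'),v-v'\rangle\le4r\varepsilon .$$

*(b) If $u'\in u+M/8$, then $M/4\subseteq M(u',\varepsilon)\subseteq4M$.*

*(c) Let $0<\theta\le1/8$, and assign a number $\varepsilon(u)\in(0,1]$ to each point of a set $U$. There are countably many $u_i\in U$ such that, with $M_i=M(u_i,\varepsilon(u_i))$, the sets $u_i+\frac\theta{33}M_i$ are disjoint and the sets $u_i+\theta M_i$ cover $U$.*

*(d) With constants depending only on $d$,*
$$|T_\varepsilon(u+M/8)|\le C\varepsilon\,|M\cap L|\le C'\varepsilon\,|M|/|\pi M| .$$

*Proof.* (a) The first assertions follow from $\varphi\ge0$ and the Lipschitz bound on $\nabla\varphi$. For $v\in M/2$ and $w\in M$, the subgradient inequality between $v$ and $v\pm w/2$ gives $|\langle\nabla\varphi(v),w\rangle|\le2\varepsilon$. Cocoercivity of $\nabla\varphi$ completes the proof.

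(b) If $u'\in u+M/2$ and $v\in M/2$, the second difference at $u'$ with increment $v$ is at most $2\varepsilon$. Hence $M/4\subseteq M(u',\varepsilon)$. If $u'\in u+M/8$, it follows that $u\in u'+M(u',\varepsilon)/2$, and we may exchange $u$ and $u'$.

(c) Group the points dyadically by $\varepsilon(u)$, starting with the largest values, and successively choose maximal disjoint families. For each $u\in U$, the set $u+\frac\theta{33}M(u,\varepsilon(u))$ then meets a chosen set with $\varepsilon(u)\le2\varepsilon(u_i)$. Applying (b) twice through a common point gives
$$M(u,\varepsilon(u))\subseteq2M(u,\varepsilon(u_i))\subseteq32M_i .$$
Thus $u\in u_i+\theta M_i$.

(d) Let $(e,c)\in T_\varepsilon(\{u+v\})$ with $v\in M/8$. By (b), $e\in4M\cap L$. Hence $v\pm e/8\in M$, and convexity gives $\varphi(v\pm e)-\varphi(v)\ge-8\varepsilon$. Therefore $|c-\langle\nabla\Theta(u),e\rangle|\le9\varepsilon$, which proves the first bound. For the second, each fiber of $M$ over $\frac12\pi M$ contains a translate of $\frac12(M\cap L)$. □

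Call $U$ *negligible* if $|T(U)|=0$, and put $\theta_0=1/264$. For $n=2$, parts (a) and (d) give $|T(u+M/8)|\le C|M|$. The main task is to improve this bound to $o(|M|)$.

**Lemma 4.2.** *Let $n=2$.*

*(a) A set $U$ is negligible if, for each $u\in U$, there is $\theta>0$ with*
$$\liminf_{\varepsilon\downarrow0}\frac{|T(u+\theta M(u,\varepsilon))|}{|M(u,\varepsilon)|}=0 .$$

*(b) Let $\Pi$ be an affine subspace of positive dimension. Let $Y\subseteq\Pi$ be bounded, with $(u+\frac12M(u,0))\cap\Pi\subseteq Y$ for all $u\in Y$. For every $u\in Y$ outside a negligible set, the relative outer measure of $Y$ in $(u+\theta_0M(u,\varepsilon))\cap\Pi$ tends to $1$ as $\varepsilon\downarrow0$. In particular, $Y$ is negligible if it is null in $\Pi$.*

*Proof.* (a) By countable decomposition, we may assume that $U$ is bounded and that $\theta\le1/8$ is fixed. Choose $\varepsilon(u)$ so that the ratio is below $\gamma$, and apply Lemma 4.1(c). Disjointness bounds $\sum_i|M_i|$ independently of $\gamma$. Hence $|T(U)|\le C\gamma$ for every $\gamma>0$.

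(b) Fix $\delta>0$. Let $U$ be the set of points of $Y$ where the relative measure is below $1-\delta$ for arbitrarily small $\varepsilon$. Take a relatively open set $O\supseteq Y$ with $|O|\le|Y|+\gamma$. For each $u\in U$, we can choose such an $\varepsilon$ with $(u+M(u,\varepsilon)/8)\cap\Pi\subseteq O$, because these compact sets decrease to a subset of $Y$.

Apply Lemma 4.1(c) with $\theta=1/8$. The sets $B_i=(u_i+\theta_0M_i)\cap\Pi$ are disjoint, so $|Y|\le|O|-\delta\sum_i|B_i|$. A central section of a symmetric convex body is largest among its parallel sections, so $|M_i|\le C|B_i|$. Consequently,
$$|T(U)|\le C\sum_i|M_i|\le C'\gamma/\delta .$$
Let $\gamma\downarrow0$. □

*Proof of Theorem 4.1.* **The semialgebraic case.** The set where $X_h\neq\emptyset$ is semialgebraic. If it is not null, it contains an open set on which $u$, $r$ and $\eta$ can be chosen as $C^1$ functions of $(e,c)$, with $h(u)$ also $C^1$. The subgradient inequality gives $d(h(u))=\langle\eta,du\rangle$, and likewise at $u+re$. Subtracting, we get $d(rc)=\langle\eta,d(re)\rangle$. Since $c=\langle\eta,e\rangle$ and $r\ne0$, this means $dc=\langle\eta,de\rangle$. That is impossible for independent coordinates $(e,c)$.

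**The case $n\ge3$.** Put $x(u)=\pi(u-\nabla\Theta(u))$. Passing to the midpoint of a segment, we see that each point of $X_h(e,c)$ equals $x(u)$ for some $u$ with $(e,c)/j\in T(\{u\})$ and some $j\in\mathbb N$. It therefore suffices to estimate, for a ball $U$, the sets
$$E(\omega)=\{x(u):u\in U,\ \omega\in T(\{u\})\}.$$

Cover $U$ by Lemma 4.1(c), with constant $\varepsilon$ and $\theta=1/8$. Then $\sum_i|M_i|\le C$. The set $x(u_i+M_i/8)$ lies in $x(u_i)+2\pi M_i$, which is covered by $C\varepsilon^{-n/2}|\pi M_i|$ balls of radius $\sqrt\varepsilon$.

By Lemma 4.1(d), $E(\omega)$ is covered by $N_\varepsilon(\omega)$ such balls, where $N_\varepsilon$ is measurable and $\int N_\varepsilon\le C\varepsilon^{1-n/2}$. Fatou's lemma gives $\mathcal H^{n-2}(E(\omega))<\infty$ for almost every $\omega$.

**The case $n\le2$.** After adding dummy variables, we may assume that $n=2$. As in the $C^{1,1}$ Morse-Sard theorem [15], the improvement comes from a density argument.

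*Step 1: base points.* Call $\mathcal F_u=\{u':\nabla\Theta(u')=\nabla\Theta(u)\}$ the face of $u$. It is compact and convex, and
$$M(u,0)=(\mathcal F_u-u)\cap(u-\mathcal F_u).$$
Let $V_u$ be its direction space. For each face of dimension $j$, choose a coordinate projection $\zeta:\mathbb R^d\to\mathbb R^j$ that is injective on $V_u$. Choose also a base point $u$ in the relative interior of the face, with $\zeta u$ rational.

If $X_h(e,c)\neq\emptyset$, then $e\in V_u$ and $c=\langle\nabla\Theta(u),e\rangle$ for some base point $u$. Thus $(e,c)$ is an integer multiple of an element of $T(\{u\})$. It suffices to prove that the set of base points is negligible.

By countable decomposition, we may consider a bounded set $U$ of base points with the same $\zeta$ and the same value $\zeta u$. We may also assume that $\zeta M(u,0)$ contains the ball of radius $1/K$, for a fixed $K$. Then $U$ lies in a translate $\Pi$ of $\Pi_0=\ker\zeta$, and $M(u,0)\cap\Pi_0=\{0\}$ on $U$.

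By Lemmas 4.1(d) and 4.2(a), we may discard the points where $\limsup_{\varepsilon\downarrow0}|\pi M(u,\varepsilon)|/\varepsilon=\infty$. At each remaining point, $\pi M(u,\varepsilon)$ has area $O(\varepsilon)$ and contains a disc of radius $\sqrt\varepsilon$. Hence
$$\sup_{v\in M(u,\varepsilon)}\|\pi v\|=O(\sqrt\varepsilon).\tag{4.1}$$
In particular, $V_u\subseteq L$ and $\pi\Pi_0=\mathbb R^2$.

Let $R(u)$ be the Hessian of $\Theta|_\Pi$. It exists almost everywhere in $\Pi$ and satisfies $0\preceq R\preceq I$. Put $J(u)=\pi R(u)^+$, where $R^+$ is the pseudoinverse. At points of $U$ where $R$ exists, (4.1) implies $\ker R(u)\subseteq L$. Therefore
$$\pi|_{\Pi_0}=J(u)R(u).\tag{4.2}$$

Apply Lemma 4.2(b) in $\Pi$ to the subset of $U$ where $R$ does not exist, and to the subsets where $J$ lies in a given rational ball. Apply it also in $\mathbb R^d$ to $Y=\bigcup_{u\in U}\operatorname{ri}\mathcal F_u$. Outside a negligible set, each $u\in U$ then has the following properties, with $M=M(u,\varepsilon)$ and $\varepsilon\downarrow0$.

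- (i) The Hessian $R(u)$ exists. For $\delta>0$, let $G_\delta$ be the Borel set of points $u'\in\Pi$ satisfying (4.2) and $\|J(u')-J(u)\|<\delta$. Its relative measure in $(u+\theta_0M)\cap\Pi$ tends to $1$.
- (ii) The relative outer measure of $Y$ in $u+\theta_0M$ tends to $1$.

Fix such a point $u$. We verify the condition of Lemma 4.2(a). From now on, constants may depend on $u$.

*Step 2: an estimate on $\Pi$.* Extend $J=J(u)$ by zero on $\Pi_0^\perp$, and put
$$\rho(v)=\pi v-J\nabla\varphi(v).$$
By (4.1) and Lemma 4.1(a),
$$\|\rho(v)-\rho(v')\|\le C\sqrt{r\varepsilon}\qquad(v,v'\in M/2,\ v-v'\in rM,\ r\le1).\tag{4.3}$$
For almost every $v\in\theta_0M\cap\Pi_0$,
$$\rho(v)=\int_0^1(\pi-JR(u+rv))v\,dr,\qquad\int_0^1\|R(u+rv)v\|^2dr\le\langle\nabla\varphi(v),v\rangle\le\varepsilon .$$
Let $\beta(v)$ be the measure of $\{r\in[0,1]:u+rv\notin G_\delta\}$. Use (4.2) on $G_\delta$, (4.1) off $G_\delta$, and the Cauchy-Schwarz inequality. This gives
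$$\|\rho(v)\|\le C\big(\delta+\sqrt{\beta(v)}\big)\sqrt\varepsilon .$$
By (i), the mean of $\beta$ is at most $\int_0^1\min\{1,o(1)r^{-d}\}\,dr=o(1)$. Thus $\|\rho\|\le2C\delta\sqrt\varepsilon$ on a subset of relative measure tending to $1$.

A subset of a symmetric convex body $B$ with relative outer measure greater than $1-r^{\dim B}$ meets $(1-r)v+rB$ for every $v\in B$. This observation and (4.3) extend the bound to all points. Since $\delta$ is arbitrary,
$$\sup_{\theta_0M\cap\Pi_0}\|\rho\|=o(\sqrt\varepsilon).\tag{4.4}$$

*Step 3: extension along faces.* Let $\theta_1\le\theta_0$ be a small constant, and take $v\in\theta_1M$ with $u+v\in Y$. Write $u+v=u'+e$, where $u'\in U$ is the base point of the face of $u+v$. Then $e\in V_{u'}\subseteq L$ and $\zeta e=\zeta v$. Hence $e\in\alpha M(u',0)$, with $\alpha=K\|\zeta v\|\le C\theta_1$.

For $\alpha\le1/2$, we have
$$\tfrac12M(u',0)\subseteq M(u+v,0)\subseteq4M,$$
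so $e\in8\alpha M$. If $\theta_1$ is small enough, then $v-e\in\theta_0M\cap\Pi_0$. Moreover, $\rho(v)=\rho(v-e)$. Property (ii), estimates (4.3) and (4.4), and the observation above now give
$$\sup_{\theta_1M}\|\rho\|=o(\sqrt\varepsilon).\tag{4.5}$$

*Step 4: splitting.* The $2\times2$ matrix $\pi J^\top=JR(u)J^\top$ is positive definite, because $JR(u)=\pi|_{\Pi_0}$ is onto. Let $Q$ be its inverse, and put
$$v_r=v-rJ^\top Q\pi v .$$
Then $\pi v_r=(1-r)\pi v$, so $v_1\in L$. By (4.1) and Lemma 4.1(a), there is $\theta_2>0$ such that $v_r\in\theta_1M$ for all $v\in\theta_2M$ and $r\in[0,1]$. By (4.5),
$$\frac d{dr}\varphi(v_r)=-\langle J\nabla\varphi(v_r),Q\pi v\rangle=-(1-r)\langle\pi v,Q\pi v\rangle+o(\varepsilon).$$
Consequently, uniformly on $\theta_2M$,
$$\varphi(v)=\varphi(v_1)+\tfrac12\langle\pi v,Q\pi v\rangle+o(\varepsilon).\tag{4.6}$$

*Step 5: moving all segments into one fiber.* Put $\theta=\theta_2/5$, and let $(e,c)\in T(\{u+v\})$ with $v\in\theta M$. Then $e\in4M\cap L$. Hence $v\pm\theta e\in\theta_2M$ and $(v\pm\theta e)_1=v_1\pm\theta e$. The quadratic term in (4.6) is the same at $v$ and at $v\pm\theta e$, so
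$$\Theta(u+v_1\pm\theta e)-\Theta(u+v_1)=\pm\theta c+o(\varepsilon).$$
For each $\delta\in(0,1)$ and all small $\varepsilon$, it follows that
$$\theta\,T(u+\theta M)\subseteq T_{\delta\varepsilon}\big(u+(\theta_1M\cap L)\big).$$

Cover $u+(\theta_1M\cap L)$ by Lemma 4.1(c), at the constant level $\delta\varepsilon$ and with factor $1/8$. Since $M_i\subseteq4M$, the disjoint sets $u_i+\theta_0(M_i\cap L)$ lie in $u+(M\cap L)$. Lemma 4.1(d) yields
$$|T(u+\theta M)|\le C\delta\varepsilon\sum_i|M_i\cap L|\le C'\delta\varepsilon|M\cap L|\le C''\delta|M| .$$
The constants do not depend on $\delta$, so Lemma 4.2(a) applies. □

## 5. Generic closedness of the efficiency map

Call $x\in D$ *regular* if $\Xi(x,y)=\{y\}$ for every $y\in\Phi_{\rm weff}(x)$, and $S(x,y)$ is a singleton for every $y\in\Upsilon(x)$. At a regular point, $\Phi_{\rm eff}(x)=\Phi_{\rm weff}(x)$.

**Theorem 5.1.** *Assume (H). For almost every $A\in\mathbb R^{s\times m}$, the lower-level problem with objectives $f(x,y)+Ay$ has the following properties.*

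*(a) If $n\ge3$, the irregular points of $D$ form a set of Hausdorff dimension at most $n-2$.*

*(b) If $n\le2$, or if $f$ and $\operatorname{gph}\Upsilon$ are semialgebraic, then every point of $D$ is regular. In this case, $S$ is single-valued and continuous on $\Omega$, $\upsilon$ is continuous on $\Omega$, and $\Phi_{\rm eff}|_X$ is continuous with compact graph. The efficient model then has a solution for every lower semicontinuous $F$. The pessimistic problem $\min_{x\in X}\max_{y\in\Phi_{\rm eff}(x)}F(x,y)$ has one for every continuous $F$.*

*Proof.* *Step 1: ties are rare.* Let $g=(g_1,\dots,g_k)$ have finite, jointly convex components, and let $B\in\mathbb R^{k\times m}$. Say that $g+By$ has a *tie* at $x\in D$ if two distinct points $y,y'$ have the same objective vector and minimize $\langle\lambda,g(x,\cdot)+B\,\cdot\rangle$ over $\Upsilon(x)$ for some $\lambda>0$.

We claim that, for almost every $B$, the set of such $x$ has dimension at most $n-2$ if $n\ge3$. We also claim that it is empty if $n\le2$ or the data are semialgebraic.

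It suffices to consider ties with $y_j\ne y'_j$ for a fixed $j$. By continuity of $\Upsilon$ on $D$, the corresponding pairs $(B,x)$ form a countable union of compact sets. The Hausdorff contents of the sections of a compact set are upper semicontinuous in $B$. Hence the exceptional matrices form a Borel set. By Fubini's theorem, we may fix all columns except the $j$th and absorb them into $g$. Denote the remaining column by $b$.

For $K\in\mathbb N$ and $w=(w_2,\dots,w_k)$, define
$$h_K(x,w,r)=\min\{g_1(x,y):y\in\Upsilon(x),\ y_j=r,\ g_l(x,y)\le w_l\ (l\ge2)\}$$
when $\|x\|,\|w\|\le K$, and $h_K=+\infty$ otherwise. For large $K$, this function satisfies the hypotheses of Section 4.

Given a tie, normalize $\lambda_1=1$. Let $v$ be the convex value function of the weighted problem, and take $\xi\in\partial v(x)$. For all $(x',w,r)$,
$$h_K(x',w,r)+\sum_{l\ge2}\lambda_lw_l+\langle\lambda,b\rangle r\ \ge\ v(x')\ \ge\ v(x)+\langle\xi,x'-x\rangle .$$
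For large $K$, equality holds at $u=(x,(g_l(x,y))_{l\ge2},y_j)$ and at the analogous point $u'$. Both points therefore have the subgradient
$$\eta=(\xi,-\lambda_2,\dots,-\lambda_k,-\langle\lambda,b\rangle).$$
Equality of the objective vectors gives $u'-u=(y'_j-y_j)e$, where $e=(0,-b_2,\dots,-b_k,1)$. Since $\langle\eta,e\rangle=-b_1$, we have $x\in X_{h_K}(e,-b_1)$.

The exceptional set in Theorem 4.1 is a null cone. Its section where the last coordinate of $e$ equals $1$ is therefore null. This proves the claim.

*Step 2: irregularity produces a tie.* Write $f$ for the perturbed objective. Suppose that $y$ is weakly efficient with weight $\lambda$, and that $w\in\Xi(x,y)\setminus\{y\}$. Then $y$ and $w$ form a tie for the family $(f_k)_{\lambda_k>0}$.

If $y$ is not weakly efficient, the Charnes-Cooper problem satisfies Slater's condition. Let $\delta\ge0$ be a Lagrange multiplier, with support $I$. Every $w\in S(x,y)$ minimizes $\sum_k(1+\delta_k)f_k(x,\cdot)$ over $\Upsilon(x)$ and satisfies $f_k(x,w)=f_k(x,y)$ for $k\in I$. Two distinct solutions thus form a tie for the family consisting of the $f_k$ with $k\in I$ and of $\sum_{k\notin I}f_k$. The last function is omitted if the sum is empty.

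There are finitely many such families. The perturbation matrix of each is the image of $A$ under a surjective linear map. Step 1 therefore proves (a) and the first assertion of (b).

*Step 3: continuity.* Let $(x_i,y_i)\to(x,y)$ in $\Omega$, and suppose that $w_i\in S(x_i,y_i)$ converge to $w$. Then $w\in\Xi(x,y)$. If $y$ is weakly efficient, regularity gives $w=y$.

Otherwise, the point $S(x,y)$ is a limit of points $\hat w\in\Upsilon(x)$ with $f(x,\hat w)<f(x,y)$. By inner semicontinuity of $\Upsilon$, each such $\hat w$ is a limit of points of $\Xi(x_i,y_i)$. Hence $\sigma(x,w)\le\upsilon(x,y)$, and again $S(x,y)=\{w\}$.

Thus $S$ and $\upsilon$ are continuous. So is $\Phi_{\rm eff}(x)=S(x,\Upsilon(x))$. The existence statements follow from the Weierstrass theorem. □

In case (b), two hypotheses of [4] hold over $X$ for almost every $A$: closedness of $\operatorname{gph}\Phi_{\rm eff}$, and inner semicontinuity of $S$ relative to $\Omega$. The next result shows that both dimension bounds are sharp.

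**Theorem 5.2.** *Let $n\ge3$, $m=s=2$ and $\gamma>0$. There are data satisfying (H), with $X=[0,1]^n$ and $F$ Lipschitz, and a nonempty open set of matrices $A$ with the following properties. For the objectives $Ay$, the efficient model has no solution, the graph of $\Phi_{\rm eff}|_X$ is not closed, and*
$$\dim_H\{x\in X:\Phi_{\rm eff}(x)\ne\Phi_{\rm weff}(x)\}>n-2-\gamma .$$

*Proof.* We treat $n=3$. For larger $n$, add coordinates on which the functions do not depend.

*Step 1: a function of Whitney type* (cf. [16]). Let $N$ be a large multiple of $4$, and put $r=1/(2N)$ and $\beta=r^{-2}$. Divide $Q=[0,1]^3$ into $N^3$ equal cubes, and let $Q_i$ be the concentric cubes of side $r$. Assign digits $d_i\in\{0,\dots,\beta-1\}$ so that each digit occurs $N/4$ times. Choose a smooth function $\chi\ge0$, supported in $\operatorname{int}Q$, that equals $d_i/\beta$ near $Q_i$.

Let $\phi_i$ be the homothety of $Q$ onto $Q_i$, and let $\phi_w$ be the composition associated with a finite word $w$. Including the empty word, set
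$$H_0=\sum_w\beta^{-\operatorname{length}(w)}\,\chi\circ\phi_w^{-1}.$$
The series and its gradient converge uniformly. The Hessians of its terms are uniformly bounded and have disjoint supports, so $\nabla H_0$ is Lipschitz.

On the Cantor set $\mathcal C$ generated by the $\phi_i$, we have $\nabla H_0=0$. At the point with address $(i_1,i_2,\dots)$, the value of $H_0$ is $\sum_kd_{i_k}\beta^{-k}$. Hence $H_0(\mathcal C)=[0,1]$. Each of these values is taken on a Cantor subset with $N/4$ branches at every stage. This subset has dimension $\log(N/4)/\log(2N)$, which exceeds $1-\gamma$ for large $N$.

Put $H=aH_0$, with $a>0$ so small that $H\le1$ and both $H$ and $\nabla H$ are $\frac12$-Lipschitz.

*Step 2: the lower level.* The function
$$g(x,y_1)=\max_{q\in\mathbb R^3}\{\langle q,x\rangle-\tfrac12\|q\|^2+y_1H(q)\}$$
is finite and jointly convex. For $y_1\in[0,1]$, the maximizer $q$ is unique, and
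$$q=x+y_1\nabla H(q),\qquad\partial_{y_1}g(x,y_1)=H(q)\ge0.\tag{5.1}$$
For $x\in\mathcal C$, this gives $g(x,y_1)=\frac12\|x\|^2+y_1H(x)$. With $K$ large, let
$$\operatorname{gph}\Upsilon=\{(x,y):x\in[-1,2]^3,\ 0\le y_1\le1,\ g(x,y_1)\le y_2\le K\}.$$

Consider the open set of matrices whose rows are positive multiples of $(-c,1)$ and $(c',1)$, with $0<c<a$ and $c'>0$. Efficient points lie on the curve $y_2=g(x,y_1)$, along which the second objective strictly increases. A point of this curve is efficient exactly when $g(x,y_1)-cy_1$ is strictly smaller than at all earlier points.

Consequently, for $x\in\mathcal C$ with $H(x)<c$, the whole curve is efficient. For $x\in\mathcal C$ with $H(x)=c$, the whole curve is weakly efficient, but only its point with $y_1=0$ is efficient. This proves the dimension estimate.

*Step 3: the upper level.* Let
$$F(x,y)=d(x,\mathcal C)-H(x)+1-y_1 .$$
Taking $y_1=1$ and $x\in\mathcal C$ with $H(x)\uparrow c$ shows that the infimum is at most $-c$. If $y_1=0$, then $F\ge0$.

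At an efficient point with $y_1>0$, (5.1) gives $H(q)\le c$. It also gives
$$\|q-x\|\le\tfrac12d(q,\mathcal C)\le\tfrac12\|q-x\|+\tfrac12d(x,\mathcal C).$$
Hence $H(x)\le c+\frac12d(x,\mathcal C)$, and
$$F(x,y)\ge-c+\tfrac12d(x,\mathcal C)+(1-y_1).$$
The equality $F=-c$ would force $x\in\mathcal C$, $y_1=1$ and $H(x)=c$. Such a point is not efficient. The infimum is therefore not attained, and the graph cannot be closed. □

**Remark 5.1.** Example 2.1 and Theorem 5.2 show that neither perturbation in Corollary 3.1 can be omitted in general. For the data of Theorem 5.2, almost every pair $(A,p)$ gives a solvable problem, although the feasible set is non-closed for every $A$ in an open set.

## 6. Conclusion

Under assumption (H), almost every perturbation of the kind considered in Section 3 makes the optimistic efficient model solvable and gives it the same local and global solutions as the weak model. This holds in every dimension and requires neither smoothness nor a closed efficiency graph. Closedness is a stronger property. It is generic for at most two leader variables and for semialgebraic data, but it can fail persistently from three leader variables on.

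Two questions remain open here. For nonlinear objectives, Theorem 3.1 uses the mixing parameter $t$, and we do not know whether additive perturbations $Ay$ can replace it when $n\ge3$. Generic existence for the pessimistic problem is established only in the cases of Theorem 5.1(b).
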